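# Variable clustering in mixtures of AI-block models: identifiability and minimax separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an asymptotic independence (AI) block model, a max-stable vector of dimension $d$ splits into independent clusters. These can be recovered from $n$ observations once all within-cluster extremal correlations exceed a multiple of $\sqrt{\ln(d)/n}$. We study how much of this guarantee survives when each observation comes from one of several hidden AI-block regimes. The regimes have common margins and positive within-cluster extremal correlations, and the target is the common refinement of their partitions. In every finite mixture of this kind the partitions are identifiable, although the extremal correlation matrices of the regimes need not be. For two regimes with weights at least a fixed $p<1/2$, fixed confidence and $n\ge\ln d$, the minimax separation is of order $n^{-1/6}+(\ln(d)/n)^{1/4}$. A polynomial-time rank procedure recovers both partitions at this separation. For $R$ regimes with weights at least a fixed $p\le1/(2R-1)$, the separation is $n^{-1/(4R-2)}$ up to a factor logarithmic in $d$.

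## 1 Introduction

Grouping variables according to their extremal dependence is a common first step in the analysis of high-dimensional extremes, for instance in the regionalisation of rainfall maxima [1]. Boulin, Di Bernardino, Laloë and Toulemonde [2] gave this task a population target through the AI-block model. They recover the clusters with probability $1-8d^{-2\gamma}$ when the smallest within-cluster extremal correlation exceeds a multiple of $\sqrt{\ln(d)/n}$.

Their last experiment ([2, Section 5.3], with a design from [7]) lies outside their theory. The observations come from two AI-block models with different partitions, and the groups to be found are the intersections of the clusters. This situation arises when the regions affected by joint extremes depend on an unrecorded weather regime. We ask how far the recovery guarantee extends to such mixtures, using the minimax separation framework of [3].

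We assume that regimes are drawn independently and share their margins, and that every nonzero extremal correlation is at least $\eta$. The table gives the order of the smallest $\eta$ that permits exact recovery with error probability $\alpha\le1/8$, for fixed $p,R,\gamma$ and large $n/\ln(d/\alpha)$.

| Regimes | Restrictions | Minimax separation |
|---|---|---|
| 2 | equal weights | $(\ln(d/\alpha)/n)^{1/4}$ |
| 2 | weights $\ge p$, where $p<1/2$ | $(\ln(1/\alpha)/n)^{1/6}+(\ln(d)/n)^{1/4}$ |
| $R\ge2$ | weights $\ge p$, where $p\le\frac1{2R-1}$; $\alpha=d^{-\gamma}$ | $(\ln(d)/n)^{1/(4R-2)}$ |
| unbounded | each pair separated with probability $0$ or $\ge p$, where $p\le1/2$ | $1/\ln^2(n/\ln(d/\alpha))$ |

The guarantee of [2] therefore cannot be extended to two regimes by any method. It does extend when no cluster of one regime is contained in a cluster of the other, which is the configuration simulated in [2].

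The closest earlier results concern parametric mixtures. The exponent $1/(4R-2)$ is due to Heinrich and Kahn [9]. Our lower bounds and pairwise tests use moment matching and polynomial methods as in Wu and Yang [15, 16]. Doss, Wu, Yang and Zhou [5] obtain the rate $(d/n)^{1/4}+n^{-1/(4R-2)}$ for estimating Gaussian location mixtures, and our two-regime rate has a similar shape. From Hardt and Price [8] we borrow the idea of aligning components through an anchor and four-dimensional margins. See also [12] for support recovery in parametric mixtures and [11] for identifiability of parametric copula mixtures.

Here the components are nonparametric and are not identifiable. Even the covariance of two extremal correlations across regimes is not determined by the law of the data (Example 1), so the moment-tensor approach of [5] is unavailable. We align the regimes by a different argument, based on monotonicity and subadditivity of the SECO criterion of [2].

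We write $[\![d]\!]=\{1,\dots,d\}$ with $d\ge2$, $|\mathbf z|=\sum_jz_j$, and $\mathbf 1_B$ for the indicator vector of $B$. We abbreviate $f(\mathbf 1_{\{a,b\}})$ to $f(ab)$. The common refinement of two partitions is $O\cap O'$. The constants $c$ and $K$ may change between statements.

Section 2 introduces the model and settles identifiability. Section 3 treats an arbitrary number of regimes, and Section 4 gives the exact rate for two. Proofs are in the appendices.

## 2 A model with hidden regimes

### 2.1 Extreme value theory

An extreme value copula satisfies $C(e^{-\mathbf z})=\exp\{-L(\mathbf z)\}$ on $[0,\infty)^d$. Its stable tail dependence function can be written $L(\mathbf z)=\mathbb E\max_jz_jW_j$, for a nonnegative random vector $\mathbf W$ with unit means [6]. We work with
$$D(\mathbf z)=|\mathbf z|-L(\mathbf z).$$
The extremal correlation is $\chi(a,b)=D(ab)=\mathbb E[W_a\wedge W_b]$. If $\mathbf z$ and $\mathbf w$ have disjoint supports, the identity $x\vee y=x+y-x\wedge y$ gives
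$$D(\mathbf z+\mathbf w)=D(\mathbf z)+D(\mathbf w)+\mathbb E\Big[\max_jz_jW_j\wedge\max_jw_jW_j\Big].\tag{1}$$
At indicator vectors the last term is the SECO of [2]. By (1), $D$ is nondecreasing and 1-Lipschitz in each coordinate.

Throughout, an *AI-block copula with partition $O$* is an extreme value copula for which $\chi(a,b)>0$ exactly when $a$ and $b$ lie in the same block of $O$. This is the model of [2] under their Assumption A, and $O$ is its finest independent partition.

### 2.2 Mixtures of AI-block models

**Definition 1.** A random vector $\mathbf X$ with continuous margins follows an *AI-block mixture* if its copula is
$$C=\sum_{r=1}^R\pi_rC_r,\qquad\pi_r>0,\quad\sum_r\pi_r=1,$$
where the $C_r$ are AI-block copulas, not necessarily distinct, with partitions $O^r$. The target is $\bar O=O^1\cap\dots\cap O^R$.

We write $L_r,D_r,\chi_r$ for the quantities of regime $r$, and $a\sim_rb$ if $a$ and $b$ share a block of $O^r$. Homogeneity gives
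$$e^{k|\mathbf z|}\,C(e^{-k\mathbf z})=\sum_r\pi_re^{kD_r(\mathbf z)},\qquad k=0,1,2,\dots\tag{2}$$
These are the moments of a bounded variable. Hence, for each single $\mathbf z$, the copula determines the law of $D_r(\mathbf z)$ when $r$ is drawn from $\pi$. It need not determine the joint law at two points.

**Example 1.** Let $d=3$, $z_B=\max_{j\in B}z_j$ and $L_0=\frac14\sum_{B\ne\emptyset}z_B$. For $\varphi=z_1\wedge z_2-z_1\wedge z_3$ we have
$$\varphi=z_2-z_3-z_{12}+z_{13},\qquad|\varphi|=-z_2-z_3+z_{12}+z_{13}+2z_{23}-2z_{123}.$$
The four functions $L_0\pm\varphi/8$ and $L_0\pm|\varphi|/8$ are nonnegative combinations of maxima and equal 1 at the unit vectors. They are therefore stable tail dependence functions.

The balanced mixture of the first two has the same copula as the balanced mixture of the last two. Yet $(\chi_r(1,2),\chi_r(1,3))$ takes the values $(\frac38,\frac58),(\frac58,\frac38)$ in the first mixture, and $(\frac38,\frac38),(\frac58,\frac58)$ in the second.

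The partitions are nevertheless identifiable.

**Theorem 1.** *The copula of an AI-block mixture determines the probability measure $\sum_r\pi_r\delta_{O^r}$. In particular, it determines $\bar O$.*

**Remark 1.** The max-stable attractor of $C$, whose stable tail dependence function is $\sum_r\pi_rL_r$, does not determine $\bar O$. The balanced mixture of independence and comonotonicity has $d$ singleton clusters, while its attractor has one cluster.

## 3 The price of hidden regimes

Fix $p\in(0,1/2]$ and $\alpha\in(0,1/8]$. For $\eta\in(0,1]$, consider the mixtures in which every nonzero $\chi_r(a,b)$ is at least $\eta$. Among them:

- $\mathcal M_R(\eta)$ consists of those with $R$ regimes, each of weight at least $p$;
- $\mathcal M_\infty(\eta)$ consists of those with any finite number of regimes in which each pair is separated with probability $\sum_{r:a\not\sim_rb}\pi_r\in\{0\}\cup[p,1]$.

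We observe $n$ independent copies of $\mathbf X$. The *minimax separation* $\eta_R^*$ is the infimum of the $\eta$ for which some estimator satisfies $\mathbb P\{\hat O\ne\bar O\}\le\alpha$ throughout $\mathcal M_R(\eta)$. We set $\inf\emptyset=1$.

Our upper bounds use only the empirical copula
$$\hat C(\mathbf x)=\frac1n\,\#\{i:\operatorname{rank}(X_{i,j})\le nx_j\text{ for all }j\}.$$

**Lemma 1.** *Fix $M$ subsets of $[\![d]\!]$ of size at most four, and $\beta\le1/2$. With probability at least $1-\beta$, the corresponding margins of $\hat C$ and $C$ differ uniformly by at most $K\sqrt{\ln(M/\beta)/n}$, where $K$ is absolute.*

Our lower bounds hold even with known margins. They use the bivariate mixed model [14], with $D(x,y)=2\chi xy/(x+y)$, whose extremal correlation is $\chi$. Denote its law by $Q_\chi$, and put $Q_\mu=\int Q_\chi\,\mu(d\chi)$.

**Lemma 2.** *Let $\mu,\nu$ be finitely supported probability measures on $[0,b]$, where $b\le1/4$, with $\mu\{0\}>0=\nu\{0\}$. Suppose that their moments of orders $1,\dots,k-1$ agree, where $k\ge2$, and let $1\le M\le d/2$. Under $P_0$, let $M$ disjoint pairs of variables have law $Q_\nu$, these pairs and the remaining variables being mutually independent. Obtain $P_j$ by giving the $j$th pair the law $Q_\mu$. If*
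$$144\,n\,(2b)^{2k}<\ln(M/\alpha),$$
*then every estimator of $\bar O$ errs with probability greater than $\alpha$ under one of $P_0,\dots,P_M$.*

**Theorem 2.**

1. *Let $R\ge2$ and $p\le1/(2R-1)$. With constants depending only on $R$ and $p$,*
$$c\Big(1\wedge\frac{\ln(1/\alpha)}n\Big)^{\frac1{4R-2}}\le\eta_R^*\le K\Big(\frac{\ln(d/\alpha)}n\Big)^{\frac1{4R-2}}.$$
2. *There are absolute constants $c,K$ such that, whenever $N:=n/\ln(d/\alpha)\ge p^{-K}$,*
$$c\Big(\frac{\ln(1/p)}{\ln N}\Big)^2\le\eta_\infty^*\le K\Big(\frac{\ln(1/p)}{\ln N}\Big)^2.$$

The bounds of part 1 match, up to constants depending also on $\gamma$, when $\alpha\le d^{-\gamma}$. This is the form of guarantee given in [2].

With two regimes, the slow rates require a cluster of one regime to lie inside a cluster of the other.

**Proposition 1.** *Consider the mixtures in $\mathcal M_2(\eta)$ for which no block of either partition is contained in a block of the other. On this subclass, $\bar O$ can be recovered with probability at least $1-\alpha$ if $\eta\ge Kp^{-1}\sqrt{\ln(d/\alpha)/n}$, where $K$ is absolute.*

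## 4 Optimal recovery with two regimes

**Theorem 3.** *With constants depending only on $p$,*
$$\eta_2^*\asymp1\wedge\left\{\Big(\frac{\ln(1/\alpha)}n\Big)^{1/6}+\Big(\frac{\ln d}n\Big)^{1/4}\right\}\qquad\text{if }p<\tfrac12,$$
*and $\eta_2^*\asymp1\wedge(\ln(d/\alpha)/n)^{1/4}$ if $p=\frac12$. The lower bounds hold even if the weights are known to be $p$ and $1-p$. The upper bounds are attained by a procedure that recovers both partitions.*

For $p<1/2$ and fixed confidence, the dimension thus has no effect on the rate as long as $\ln d\le n^{1/3}$.

To describe the procedure, take $\mathbf z\in[0,1]^d$ with at most four nonzero coordinates, so that $0\le D_r(\mathbf z)\le3$. Put $Y_r=e^{D_r}-1$. Let $m$, $\sigma$ and $\kappa$ be the mean, standard deviation and third central moment of $Y_r(\mathbf z)$ over the two regimes. With $\rho_r=\sqrt{(1-\pi_r)/\pi_r}$, so that $\rho_1\rho_2=1$,
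$$\sigma=\sqrt{\pi_1\pi_2}\,|Y_1-Y_2|,\qquad|Y_r-m|=\rho_r\sigma,\qquad\kappa=\sigma^3(\rho_1-\rho_2)\ \text{ if }Y_1\ge Y_2.\tag{3}$$
By (2), the quantities $m,\sigma^2,\kappa$ are polynomials with bounded coefficients in $C(e^{-k\mathbf z})$, $k=1,2,3$. We estimate them by substituting $\hat C$, truncating the variance at zero. The sample is split into three parts of size $\lfloor n/3\rfloor$, and $\hat m,\hat\sigma$ are computed from the first.

Given the weights, two moments determine $Y_r(\mathbf z)$ up to reflection about $m(\mathbf z)$. Resolving the reflection by a third moment for every pair would require a separation of order $(\ln(d)/n)^{1/6}$. We use third moments for at most two pairs, and test all other variables along paths that start at these pairs.

Let $\omega=c\eta$, and let $\mathcal T$ be the grid on $[0,1]$ of mesh $1/\lceil1/\omega\rceil$. Given a constant $A$ and the quantities $\hat s,\hat\rho_r$ computed below, call a number $y$ *$r$-plausible at $\mathbf z$* if
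$$\hat\sigma(\mathbf z)\le A\hat s\qquad\text{and}\qquad\big||y-\hat m(\mathbf z)|-\hat\rho_r\hat\sigma(\mathbf z)\big|\le A\omega.$$

**Procedure SCAN$(r,u,v,y)$.** Accept a set $B\subseteq[\![d]\!]\setminus\{u,v\}$ of size one or two if, for every $t\in\mathcal T$:

- $y$ is $r$-plausible at $\mathbf 1_{\{u,v\}}+t\mathbf 1_B$;
- $0$ is $r$-plausible at $\mathbf 1_{\{u\}}+t\mathbf 1_B$ and at $\mathbf 1_{\{v\}}+t\mathbf 1_B$.

Form one block from $u$, $v$ and all $a$ such that $\{a\}$ is rejected. Join two remaining indices $a,b$ if $\{a,b\}$ is rejected. Return the resulting partition.

**Algorithm 1.**

1. Let $(u,v)$ maximize $\hat\sigma(ab)$, and put $\hat s=\hat\sigma(uv)$. If $\hat s<p\eta/2$, return two copies of the partition obtained by joining the pairs with $\hat m(ab)>\eta/2$.
2. From the second subsample, compute estimates $\tilde\sigma,\tilde\kappa$ of $\sigma(uv),\kappa(uv)$. Let $\hat\rho_1>0$ solve $\rho-1/\rho=\tilde\kappa/\tilde\sigma^3$, and put $\hat\rho_2=1/\hat\rho_1$. If $p=1/2$, set both equal to 1 instead.
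3. Put $y_1=\hat m(uv)+\hat\rho_1\hat s$ and $y_2=\hat m(uv)-\hat\rho_2\hat s$. Compute $\hat O^r=\mathrm{SCAN}(r,u,v,y_r)$ for $r=1,2$. If $y_2>\eta/2$, return them.
4. Let $J$ be the block of $\hat O^2$ containing $u$ and $v$. If, for some $j\in J\setminus\{u,v\}$, the value 0 is 2-plausible at both $\mathbf 1_{\{u,j\}}$ and $\mathbf 1_{\{v,j\}}$, go to step 5 with this $j$. Otherwise split $J$ into a block containing $u$ and a block containing $v$, placing $j$ with $u$ exactly when 0 is 2-plausible at $\mathbf 1_{\{v,j\}}$, and return.
5. If $\hat O^1$ separates $j$ from $u$, let $w\in\{u,v\}$ maximize $\hat m(wj)$. Otherwise apply the pair test of Appendix A.2 to $(u,j)$ on the third subsample; put $w=v$ if it declares them separated, and $w=u$ if not. Return $\hat O^1$ and $\mathrm{SCAN}(2,w,j,\hat m(wj)+\hat\rho_2\hat\sigma(wj))$.

After ranking, the algorithm takes $O(d^2n/\eta)$ operations, plus at most one pair test on three numbers.

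**Proposition 2.** *There are constants $A,c,K$, depending only on $p$, such that on $\mathcal M_2(\eta)$ Algorithm 1 returns $\{O^1,O^2\}$ with probability at least $1-\alpha$ whenever*
$$n\ge K\{\eta^{-6}\ln(1/\alpha)+\eta^{-4}\ln(d/\alpha)\}.$$
*If $p=1/2$, the first term can be omitted.*

**Remark 2.** The first term is free of $d$ because all variables share the same regime. If disjoint pairs may switch independently between two regimes, and $p<1/2$, a separation of order $1\wedge(\ln(d)/n)^{1/6}$ is necessary. This follows from Lemma 2 with the measures (8) and $M=\lfloor d/2\rfloor$.

**Remark 3.** For $3\le R<\infty$ and fixed $\alpha$, we do not determine the dependence on $d$: Theorem 2 leaves a factor $(\ln d)^{1/(4R-2)}$. We have not optimized the constants of Algorithm 1 for practical use.

## A Proofs of main results

### A.1 Identifiability

We introduce the variables one at a time, at rapidly decreasing scales, and record which of them open a new block. A similar record underlies Derksen's matroid invariant [4].

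**Proof of Theorem 1.** Consider two representations of $C$. By (2), the law of $D_r(\mathbf z)$ is the same under both, for every $\mathbf z$.

Fix an ordering of the variables, written $1,\dots,d$. Let $H(O)$ be the set of first elements of the blocks of $O$. Put $\mathbf z^1=\mathbf 1_{\{1\}}$. Given $\mathbf z^{j-1}$, let $V_{j-1}$ be the finite set of values of $D_r(\mathbf z^{j-1})$, which is common to both representations. Choose $t_j>0$ smaller than every gap in $V_{j-1}$, and put $\mathbf z^j=\mathbf z^{j-1}+t_j\mathbf 1_{\{j\}}$.

Since $0\le D_r(\mathbf z^j)-D_r(\mathbf z^{j-1})\le t_j$, the value $D_r(\mathbf z^{j-1})$ is the largest element of $V_{j-1}$ not exceeding $D_r(\mathbf z^j)$. The sequence $(D_r(\mathbf z^j))_j$ is therefore a function of its last term, and this function is the same in both representations. By (1), for $j\ge2$, the $j$th increment vanishes exactly when $j\in H(O^r)$. Hence $H(O^r)$ has the same law in both representations, for every ordering.

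Let $\Delta(O)$ be the difference between the probabilities that the two representations give to $O$, and suppose $\Delta\not\equiv0$. Among the partitions with $\Delta(O)\ne0$, choose one whose decreasing sequence of block sizes is lexicographically largest. List its blocks $O_1,O_2,\dots$ by decreasing size, and order the variables block by block.

Let $O'\ne O$ satisfy $H(O')=H(O)$, and let $O'_k$ be the block of $O'$ containing the first element of $O_k$. Every element of $O_k$ precedes the first elements of $O_{k+1},O_{k+2},\dots$, so $O_k\subseteq O'_1\cup\dots\cup O'_k$. At the first $k$ with $O'_k\ne O_k$ we thus have $O_k\subsetneq O'_k$. The size sequence of $O'$ is then lexicographically larger than that of $O$, so $\Delta(O')=0$. It follows that
$$0=\sum_{O':H(O')=H(O)}\Delta(O')=\Delta(O),$$
a contradiction. □

### A.2 Any number of regimes

In a single regime, one value of the copula decides independence [13]. With $R$ regimes we use $2R-1$ values.

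**The pair test.** Fix $a,b$. The variable $V=e^{\chi_r(a,b)}$ takes values in $\{1\}\cup[1+\eta,e]$. If the $(a,b)$ margin of $\hat C$ has uniform error at most $\delta$, then (2) estimates $\mathbb EV^k$ with error at most $e^{2k}\delta$.

Let $\mathcal N$ be the set of laws on $\{1\}\cup[1+\eta,e]$ with at most $R$ atoms and mass at least $p$ at 1. Take $\mu\in\mathcal N$, and a law $\nu$ on $[1+\eta,e]$ with at most $R$ atoms. Put $\Phi(x)=\prod_y(y-x)$, where $y$ runs over the atoms of $\mu$ or $\nu$ other than 1. There are at most $2R-1$ of them, so
$$\int\Phi\,d(\mu-\nu)=\mu\{1\}\Phi(1)\ge p\eta^{2R-1}.$$
The absolute values of the coefficients of $\Phi$ sum to at most $4^{2R-1}$. Hence one of the first $2R-1$ moments of $\mu$ and $\nu$ differs by at least $g=p(\eta/4)^{2R-1}$.

Declare $a,b$ separated if the first $2R-1$ estimated moments are all at distance less than $g/2$ from those of some member of $\mathcal N$. On $\mathcal M_R(\eta)$, this correctly decides whether $\bar O$ separates $a$ and $b$ whenever
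$$e^{4R}\delta<\tfrac12\,p\,(\eta/4)^{2R-1}.\tag{4}$$

**Proof of Theorem 2, part 1.** The upper bound follows from (4) and Lemma 1, applied to all pairs.

For the lower bound, put $k=2R-1$ and $b=k^2\eta$. With $I$ uniform on $\{0,\dots,k-1\}$, let $\mu$ and $\nu$ be the laws of
$$b\sin^2(\pi I/k)\qquad\text{and}\qquad b\sin^2\big(\pi(I+\tfrac12)/k\big).$$
Each has $R$ atoms of mass at least $1/k\ge p$. Only $\mu$ charges 0, and all nonzero atoms are at least $b\sin^2(\pi/(2k))\ge\eta$.

For $j<k$, the function $\sin^{2j}(\theta/2)$ is a trigonometric polynomial of degree $j$. Its average over $k$ equally spaced angles is its constant term, so the moments of orders below $k$ agree. Lemma 2 with $M=1$ excludes recovery when $k^2\eta\le1/4$ and $144n(2k^2\eta)^{4R-2}<\ln(1/\alpha)$. □

**Proof of Theorem 2, part 2.** The Chebyshev polynomials satisfy $|T_k|\le1$ on $[-1,1]$, and
$$\tfrac12\big(x+\sqrt{x^2-1}\big)^k\le T_k(x)\le\big(x+\sqrt{x^2-1}\big)^k,\qquad x\ge1.$$

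*Upper bound.* Put
$$\ell(x)=\frac{e+1+\eta-2x}{e-1-\eta},\qquad k=\Big\lceil\frac{2\ln(8/p)}{\sqrt\eta}\Big\rceil,\qquad\Phi=T_k\circ\ell.$$
Then $|\Phi|\le1$ on $[1+\eta,e]$. As $\ell(1)\ge1+\eta$, we also have $\Phi(1)\ge\frac12e^{k\sqrt\eta/2}\ge4/p$. Thus $\mathbb E\Phi(V)\le1$ if $a,b$ share a block of $\bar O$, and $\mathbb E\Phi(V)\ge3$ otherwise.

The absolute coefficients of $\ell$ sum to at most 10. By the Chebyshev recurrence, those of $\Phi$ sum to at most $21^k$. Comparing the estimate of $\mathbb E\Phi(V)$ with 2 is therefore correct when $(21e^2)^k\delta<1$. Since $k\le10\ln(1/p)/\sqrt\eta$, Lemma 1 ensures this for all pairs once $N\ge p^{-K'/\sqrt\eta}$, with $K'$ absolute.

*Lower bound.* Assume $N\ge p^{-22}$. Put $\sqrt\eta=\ln(1/p)/(6\ln N)\le1/6$ and $l=\lfloor\ln N\rfloor$. Now let $\ell$ be the decreasing affine map of $[\eta,1/4]$ onto $[-1,1]$. Choose $x_0<\dots<x_l$ in this interval with $T_l(\ell(x_i))=(-1)^i$.

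Lagrange interpolation gives $\Phi(0)=\sum_i\lambda_i\Phi(x_i)$ for all polynomials of degree at most $l$. Here $\lambda_i=\prod_{j\ne i}x_j/(x_j-x_i)$ has sign $(-1)^i$. Consequently
$$\Lambda:=\sum_i\lambda_i^+\le\sum_i|\lambda_i|=T_l(\ell(0))\le\Big(\frac{1+2\sqrt\eta}{1-2\sqrt\eta}\Big)^l\le e^{6l\sqrt\eta}\le\frac1p.$$
The probability measures
$$\mu=\Lambda^{-1}\Big(\delta_0+\sum_i\lambda_i^-\delta_{x_i}\Big),\qquad\nu=\Lambda^{-1}\sum_i\lambda_i^+\delta_{x_i}$$
share $l$ moments, and $\mu\{0\}\ge p$. With $M=\lfloor d/2\rfloor$, the laws of Lemma 2 belong to $\mathcal M_\infty(\eta)$. Since $M\ge d/3$ and $d/\alpha\ge16$,
$$\ln(M/\alpha)\ge\tfrac12\ln(d/\alpha).\tag{5}$$
The lemma applies with $b=1/4$ and $k=l+1$, because $4^{l+1}>N^{\ln4}>288N$ for $N\ge2^{22}$. □

**Proof of Proposition 1.** Join $a$ and $b$ by an edge if they share a block in at least one regime. The quantity $e^2C(e^{-\mathbf 1_{\{a,b\}}})-1$ is at least $p\eta$ on edges and zero elsewhere. By Lemma 1 this graph can be recovered.

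Indices in the same block of $\bar O$ have the same closed neighbourhood. Conversely, suppose that $a\not\sim_1b$, say. If also $a\not\sim_2b$, the closed neighbourhoods differ. If $a\sim_2b$, the assumption provides $j$ with $j\sim_1a$ and $j\not\sim_2a$, and this $j$ is adjacent to $a$ but not to $b$. So $\bar O$ is the partition by closed neighbourhoods. □

### A.3 Two regimes

**Proof of Proposition 2.** Assume $c\le p/8$. The constants $A_0,A_1,A,A_2$ below, and those in $O(\cdot)$, depend only on $p$ and not on $c$, which is fixed in Part 2.

*Part 1: estimation errors.* Apply Lemma 1 with $\beta=\alpha/3$ to each subsample, conditionally on the preceding ones. For the first, use all sets of at most four variables. For each of the other two, use the single pair selected by the algorithm. If $K$ is large, then with probability at least $1-\alpha$:

- $|\hat m-m|\le\omega$ and $|\hat\sigma^2-\sigma^2|\le\omega^2$ at all points considered, and hence $|\hat\sigma-\sigma|\le\omega$;
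- $|\tilde\sigma^2-\sigma(uv)^2|\le\omega^3$ and $|\tilde\kappa-\kappa(uv)|\le\omega^3$;
- the pair test of step 5, if called, is correct, by (4).

Only the last two items need the term $\eta^{-6}\ln(1/\alpha)$. We work on this event.

If $O^1\ne O^2$, some pair has $\sigma(ab)\ge p\eta$. The algorithm thus stops in step 1 only if $O^1=O^2$. Its output is then correct, since each $m(ab)$ is zero or at least $\eta$.

Otherwise put $s=\sigma(uv)$, and label the regimes so that $Y_1(uv)>Y_2(uv)$. We have
$$3\omega\le\tfrac38p\eta\le s\le1,\qquad\tfrac23s\le\hat s\le\tfrac43s,\qquad\sigma(ab)\le2s\ \text{ for all }a,b.$$
By (3), $|\kappa(uv)|/s^3\le p^{-1/2}$, so $|\tilde\kappa/\tilde\sigma^3-\kappa(uv)/s^3|=O(\omega^3/s^3)$. The maps $x\mapsto(\sqrt{x^2+4}\pm x)/2$ are 1-Lipschitz, which gives $|\hat\rho_r-\rho_r|=O(\omega/s)$. Therefore
$$|\hat\rho_r\hat\sigma(\mathbf z)-\rho_r\sigma(\mathbf z)|=O\big(\omega\{1+\sigma(\mathbf z)/s\}\big).\tag{6}$$
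In particular, for every pair, $\hat m\pm\hat\rho_r\hat\sigma$ is within $A_0\omega$ of $m\pm\rho_r\sigma$, for some $A_0$.

*Part 2: plausible values.* Put $A_1=2+5e^3/p$. By (3) and (6), we can choose $A$ so that:

**(P1)** If $\sigma(\mathbf z)\le A_1s$ and $|y-Y_r(\mathbf z)|\le A_0\omega$, then $y$ is $r$-plausible at $\mathbf z$.

Conversely, plausibility forces $\sigma(\mathbf z)\le(2A+1)s$. By (6), it then gives $\big||y-m|-|Y_r-m|\big|\le\zeta$, where $\zeta=A_2\omega$ for some $A_2\ge A_0$. This means:

**(P2)** If $y$ is $r$-plausible at $\mathbf z$, then $|y-Y_r(\mathbf z)|\le\zeta$ or $|y+Y_r(\mathbf z)-2m(\mathbf z)|\le\zeta$.

Put $\xi=2\zeta+e^3\omega$, and fix $c$ so small that $(2e^3+1)\xi<p^2\eta/4$.

*Part 3: the scan.* In this part $(u,v)$ is any pair, while $s$ keeps its value.

**Claim.** *If $|y-Y_r(uv)|\le A_0\omega$ and $|Y_r(uv)-m(uv)|\ge p^2\eta/4$, then $\mathrm{SCAN}(r,u,v,y)$ returns $O^r$ with the blocks of $u$ and $v$ merged.*

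Call $B$ *free* if $\chi_r$ vanishes on every pair in $B\cup\{u,v\}$ that meets $B$. It suffices to show that $B$ is accepted exactly when it is free.

For nonempty $S\subseteq\{u,v\}$ and $i=1,2$, set
$$\Delta_i^S(t)=Y_i(\mathbf 1_S+t\mathbf 1_B)-Y_i(\mathbf 1_S).$$
By (1), with $\mathbf W$ the spectral vector of regime $i$, the corresponding increment of $D_i$ is
$$h^S(t)=tD_i(\mathbf 1_B)+\mathbb E\Big[\max_{j\in S}W_j\wedge t\max_{j\in B}W_j\Big].$$
It satisfies $h^u\vee h^v\le h^{uv}\le h^u+h^v$. Moreover, $\Delta_i^S=e^{D_i(\mathbf 1_S)}(e^{h^S}-1)$ lies between $h^S$ and $e^3h^S$. We deduce:

**(a)** $\Delta_i^S$ is nondecreasing, $2e^3$-Lipschitz, and zero at $t=0$.

**(b)** $\Delta_i^u\vee\Delta_i^v\le\Delta_i^{uv}\le e^3(\Delta_i^u+\Delta_i^v)$.

**(c)** $\max\chi_i(a,b)\le\Delta_i^S(1)\le e^3\sum\chi_i(a,b)$, where the maximum and sum are over the at most five pairs in $S\cup B$ that meet $B$.

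Suppose $B$ is free, and let $r'$ be the other regime. By (c), $\Delta_r^S\equiv0$. Each pair in (c) has $Y_r(ab)=0$, so $\chi_{r'}(a,b)\le\sigma(ab)/p\le2s/p$. Hence
$$\sigma(\mathbf 1_S+t\mathbf 1_B)\le\sigma(\mathbf 1_S)+\tfrac12\Delta_{r'}^S(1)\le A_1s,$$
and $B$ is accepted by (P1).

Now suppose $B$ is accepted but not free. For any $S$ with $\Delta_r^S(1)\ge\eta$, let $t_S$ be the first grid point at which $\Delta_r^S>2\zeta$. By (a), $\Delta_r^S(t_S)\le2\zeta+2e^3\omega$. The value tested along this path is within $\zeta$ of $Y_r(\mathbf 1_S)$, so it is more than $\zeta$ away from $Y_r(\mathbf 1_S+t_S\mathbf 1_B)$. The second alternative of (P2) must hold, and it yields
$$|m(\mathbf 1_S+t_S\mathbf 1_B)-Y_r(\mathbf 1_S)|\le\xi.\tag{7}$$
By (c), this applies to $S=\{u,v\}$. There are two cases.

If $Y_r(uv)<m(uv)$, then monotonicity of $m$ and (7) give $m(uv)\le Y_r(uv)+\xi$. This contradicts the hypothesis of the claim.

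If $Y_r(uv)>m(uv)$, then $u\sim_rv$. By transitivity and (c), both $\Delta_r^u(1)$ and $\Delta_r^v(1)$ are at least $\eta$. By (b), $t_u,t_v\ge t:=t_{uv}$. Monotonicity and (7) give
$$m(\mathbf 1_{\{u\}}+t\mathbf 1_B)\le\xi,\qquad m(\mathbf 1_{\{v\}}+t\mathbf 1_B)\le\xi.$$
Averaging the upper bound in (b) over the two regimes, we obtain
$$m(\mathbf 1_{\{u,v\}}+t\mathbf 1_B)\le m(uv)+2e^3\xi.$$
Together with (7), this gives $Y_r(uv)\le m(uv)+(2e^3+1)\xi$, again a contradiction. The claim is proved.

*Part 4: conclusion.* Return to the pair $(u,v)$ of step 1. For both regimes, $|Y_r(uv)-m(uv)|=\rho_rs\ge p^2\eta/4$, so the claim applies in step 3. As $u\sim_1v$, we have $\hat O^1=O^1$. Also, $y_2>\eta/2$ exactly when $u\sim_2v$, and in that case $\hat O^2=O^2$.

Otherwise $J$ is the union of two blocks of $O^2$. Each $j\in J\setminus\{u,v\}$ satisfies $j\sim_2w_j$ for exactly one $w_j\in\{u,v\}$. By (P1), 0 is 2-plausible at the pair formed by $j$ and the other element of $\{u,v\}$. If the algorithm stops in step 4, its split is therefore correct.

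If it reaches step 5, then 0 is also 2-plausible at $\mathbf 1_{\{w_j,j\}}$, where $Y_2\ge\eta>\zeta$. By (P2), $|Y_2-2m|\le\zeta$ at this point, and so
$$Y_2-m\ge p\eta-\zeta\ge p^2\eta/4.$$
In particular $Y_2=m+\rho_2\sigma$ there. By the claim, the last scan returns $O^2$ provided $w=w_j$.

If $j\not\sim_1u$, then $m(w_jj)\ge p\eta$, while $m$ vanishes at the other pair. If $j\sim_1u$, then $u$ and $j$ share a block of $\bar O$ exactly when $w_j=u$. In both cases step 5 selects $w=w_j$.

Finally, let $p=1/2$. The second subsample is not used. In step 5 we have $Y_1(w_jj)=2m-Y_2\le\zeta<\eta$, so $j\not\sim_1u$ and the third subsample is not used either. □

**Proof of Theorem 3.** The upper bounds follow from Proposition 2.

For the lower bounds, first apply Lemma 2 with
$$\mu=p\delta_0+(1-p)\delta_{\eta/(1-p)},\qquad\nu=\delta_\eta,$$
and $k=2$, $b=2\eta$, $M=\lfloor d/2\rfloor$. Under each $P_j$ at most one pair depends on the regime, so these laws belong to $\mathcal M_2(\eta)$. With (5), this gives $\eta_2^*\ge c\,(1\wedge\ln(d/\alpha)/n)^{1/4}$.

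If $p<1/2$, put $a=\eta/(1-2p)$ and
$$\mu=p\delta_0+(1-p)\delta_a,\qquad\nu=p\delta_{2(1-p)a}+(1-p)\delta_\eta.\tag{8}$$
These measures are reflections of each other about their common mean $(1-p)a$, so they share two moments. Lemma 2 with $k=3$, $b=2a$ and $M=1$ gives $\eta_2^*\ge c\,(1\wedge\ln(1/\alpha)/n)^{1/6}$. All the mixtures used have weights $p$ and $1-p$. □

## B Proofs of auxiliary results

### B.1 Proof of Lemma 1

Fix one of the sets. Let $C_n$ be the empirical distribution function of its variables after transformation by their true margins, and let $G_{n,j}$ be the margins of $C_n$. Kiefer's inequality [10] states that, in dimension at most four,
$$\mathbb P\{\|C_n-C\|_\infty>t\}\le K'e^{-nt^2},$$
with $K'$ absolute.

In coordinate $j$, the observations of rank at most $nx_j$ and those with transformed value at most $x_j$ form nested sets. Their sizes are $\lfloor nx_j\rfloor$ and $nG_{n,j}(x_j)$. Hence
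$$|\hat C(\mathbf x)-C_n(\mathbf x)|\le\sum_j\big(|G_{n,j}(x_j)-x_j|+1/n\big),$$
and $\|\hat C-C\|_\infty\le5\|C_n-C\|_\infty+4/n$. A union bound over the $M$ sets concludes. □

### B.2 Proof of Lemma 2

Work with standard exponential margins. Put $h=xy/(x+y)$ and $\lambda=2\chi\le1/2$, so that $Q_\chi$ has survival function $e^{-x-y+\lambda h}$. Its density with respect to $Q_0$ is
$$f_\lambda=e^{\lambda h}\{(1-\lambda h_x)(1-\lambda h_y)+\lambda h_{xy}\},$$
where
$$h_x=\frac{y^2}{(x+y)^2},\qquad h_y=\frac{x^2}{(x+y)^2},\qquad h_{xy}=\frac{2xy}{(x+y)^3}.$$
Since $h_x+h_y\le1$, we have $f_\lambda\ge1/2$.

Expand $f_\lambda=\sum_j\lambda^jg_j$. For $j\ge2$,
$$g_j=\frac{h^j}{j!}-(h_x+h_y)\frac{h^{j-1}}{(j-1)!}+\Big(h_xh_y+\frac{h\,h_{xy}}{j-1}\Big)\frac{h^{j-2}}{(j-2)!}.$$
Here $h_xh_y+h\,h_{xy}\le3/16$. Also $h\le x\wedge y$, which is exponential with rate 2 under $Q_0$. In $L^2(Q_0)$ we thus have $\|h^j/j!\|^2\le\binom{2j}j4^{-j}\le1$, and so $\|g_j\|\le3$ for $j\ge2$.

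The score $g_1$ is not square integrable, as observed in [14]. It cancels in the difference of the mixture densities $f_\mu$ and $f_\nu$, as do all terms of order below $k$. Therefore
$$\|f_\mu-f_\nu\|\le3\sum_{j\ge k}(2b)^j\le6(2b)^k,$$
and the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(P_j\|P_0)=\mathrm{KL}(Q_\mu\|Q_\nu)\le\int\frac{(f_\mu-f_\nu)^2}{f_\nu}\,dQ_0\le72(2b)^{2k}.$$

The laws $P_0,\dots,P_M$ have distinct targets. Suppose an estimator errs with probability at most $\alpha$ under each. For some $j\ge1$, it returns the target of $P_j$ with probability at most $\alpha/M$ under $P_0$, and with probability at least $1-\alpha$ under $P_j$. The data processing inequality and $\alpha\le1/8$ give
$$72\,n\,(2b)^{2k}\ge(1-\alpha)\ln(M/\alpha)-\ln2\ge\tfrac12\ln(M/\alpha),$$
contrary to the hypothesis. □
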